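\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,hyperref}
\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}\newcommand{\bE}{\mathbb E}\newcommand{\bP}{\mathbb P}
\newcommand{\p}{\bm p}\newcommand{\q}{\bm q}\newcommand{\bpi}{\bm\pi}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\OPT}{\mathrm{OPT}}\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}\newcommand{\wid}{\mathrm{wid}}
\newcommand{\DP}{\mathit{DP}}\newcommand{\EO}{\mathit{EqOpt}}
\newcommand{\Rr}{\cR_{\mathrm{reg}}}\newcommand{\Cr}{\cC_{\mathrm{reg}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

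\title{Stepwise Fair Reinforcement Learning with Selective Labels:\\ The Optimal Statistical and Computational Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lender finds out whether its borrowers repay. It does not find out whether the applicants it rejects would have, and these applicants keep changing in response to its decisions. We determine the optimal learning rates for tabular reinforcement learning with stepwise fairness constraints under such selective labels. For demographic parity, regret and fairness violation of order $\sqrt K$ over $K$ episodes are attainable with no assumption on the dynamics. In polynomial time the optimal exponent is instead $2/3$. We give an efficient algorithm with this rate, and we show that any better exponent would break learning parity with noise. The gap disappears when the missing labels are supplied. For equalized opportunity we determine the whole statistical trade-off between the exponents of regret and violation.
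\end{abstract}

\section{Introduction}
Decisions about loans, admissions and jobs change the people who receive them, so a rule that is fair today can become unfair as the population responds \cite{delayed,zhang}. Deng, Sun, Wu, Zhang and Parkes \cite{deng} proposed to maximize long-term reward while requiring demographic parity (DP) or equalized opportunity (EqOpt) at every time step. In their partially observable Markov decision process (POMDP), an individual has a visible feature and a hidden qualification bit. They show that reward regret and fairness violation in episode $k$ decay as $k^{-1/3}$. Their analysis assumes that all transition probabilities, and all action probabilities of the optimal policy, are bounded below. Their algorithm solves nonconvex quadratic programs.

Their learner also sees every qualification in its training data. In the motivating applications, the qualification is revealed only upon acceptance. This is the \emph{selective labels} problem \cite{lakkaraju}, and dynamics make it harder. While an applicant is being rejected, a hidden Markov chain runs with no labels. The only way to inspect the chain is to accept the applicant. Doing so may cost reward, counts towards the fairness constraint, and changes the applicant's future.

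We ask how fast stepwise fair policies can be learned from the labels that a decision maker actually gets. With $S$ states and horizon $H$, our contributions are as follows.

1. \emph{For DP, the missing labels do not change the statistical exponent.} Regret and violation are at most $\mathrm{poly}(S,H)\,k^{-1/2}$ in every episode $k$, up to logarithms, with no assumption on the dynamics. The benchmark is the best exactly fair policy that may use an individual's whole record (Theorem~\ref{thm:stat}).

2. \emph{In polynomial time, the optimal cumulative exponent for DP is $2/3$.} We give an algorithm with regret and violation $\tO(SH^3k^{-1/3})$ in every episode. It needs no assumption on the dynamics and no optimization oracle (Theorem~\ref{thm:poly}). If learning parity with noise (LPN) is hard, no efficient learner has a better exponent (Theorem~\ref{thm:lpn}). The missing labels are the cause: with them, an efficient learner attains $\sqrt K$ (Proposition~\ref{prop:hind}).

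3. \emph{For EqOpt, the missing labels have a statistical cost.} Suppose qualification rates are bounded below. For every $\rho\in[1/2,1)$, cumulative regret $K^\rho$ and violation $K^{1-\rho/2}$ are attainable together, and these are exactly the optimal pairs of exponents (Theorem~\ref{thm:eo} and Proposition~\ref{prop:lower}).

Two observations drive the upper bounds. First, between two acceptances a policy is just a stopping rule, and all stopping rules are covered by the $H$ rules that stop at a fixed time. Second, a hidden Markov chain can be learned by convex optimization if we may look at its state once per run, at a time of our choice. The efficient algorithm must pay for these looks, and the lower bound shows that this cost cannot be avoided.

\subsection{Related work}
The model is that of \cite{deng}, which builds on Zhang et al.~\cite{zhang}. Wen et al.~\cite{wen} study fairness in fully observed MDPs. Valdrighi et al.~\cite{valdrighi} study long-term fairness with selective labels. They impute the missing labels, relate the true disparity to the observed one, and evaluate the resulting algorithm in simulation. We know of no earlier optimal rates for the sequential problem. Without dynamics, Bechavod et al.~\cite{bechavod} found the trade-off in contribution 3. Our lower bound for EqOpt is a version of theirs, and the new part is that the same curve is attainable with hidden, decision-dependent dynamics.

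Lee et al.~\cite{lee} learn POMDPs whose hidden states are all revealed in hindsight. Viewed as a generic POMDP, our model is two-step revealing \cite{omle}. For that class, Chen et al.~\cite{chen} show that the optimal regret exponent is $2/3$ even with unlimited computation and no constraints, so contribution 1 needs further structure. Nam et al.~\cite{nam} and Ryabchenko and Mou \cite{rm} study actions that trigger an observation of the state. The latter use the renewal structure at observation times, as we do. In these models nothing is seen between observations. Here features keep arriving, and the policy reacts to exponentially many feature sequences.

Computational--statistical gaps in reinforcement learning (RL) are known with function approximation \cite{kane,gmr}, where they rule out efficient learning altogether. Our problem is efficiently learnable, and the gap is in the rate. The hard instance combines the encoding of noisy parities by hidden Markov chains \cite{kearns,mr} with costly revealing actions, as in \cite{chen}.

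We use several known techniques: likelihood confidence sets \cite{omle}, the coverability potential \cite{xie}, elimination for per-episode guarantees \cite{uli}, stagewise training of filters \cite{lsz}, fast rates for convex families of densities \cite{erven}, reward-free exploration \cite{kaufmann}, and the reduction of fairness constraints to a zero-sum game \cite{agarwal}.

\section{Preliminaries}
There are two groups $\vartheta\in\{\alpha,\beta\}$, with known population shares $w_\vartheta$. A state $s=(x,y)\in\cS=\cX\times\{0,1\}$ consists of a feature and a qualification, and $S=|\cS|$ is finite. A decision is an acceptance ($a=1$) or a rejection ($a=0$). The reward $r^\vartheta(s,a)\in[-1,1]$ is known, and $r^\vartheta(s,0)=0$. Section~\ref{sec:disc} covers unknown rewards. We write $[n]=\{1,\dots,n\}$.

\subsection{Sequential setting}
A \emph{model} $p$ consists of an initial distribution on $\cS$ and a time-invariant kernel $p(s'|s,a)$. Group $\vartheta$ follows an unknown model $p^{*\vartheta}$. At step $h\in[H]$, the decision maker sees $x_h$ and chooses $a_h$. It then sees $o_h=y_h$ if $a_h=1$, and $o_h=\bot$ otherwise. The individual's \emph{record} is $\tau_h=(x_i,a_i,o_i)_{i\le h}$, and $\tau=\tau_H$. A \emph{policy} specifies the probabilities $\pi(a_h|\tau_{h-1},x_h)$. We write $\bP^{\pi,p}$ and $\bE^{\pi,p}$ for the resulting process. Bold letters denote pairs, such as $\bpi=(\pi^\alpha,\pi^\beta)$.

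The law of the record factors as $\bP^{\pi,p}(\tau)=\pi(\tau)p(\tau)$, where $\pi(\tau)$ is the product of the action probabilities and $p(\tau)$ does not depend on $\pi$. The mixture $\lambda\pi+(1-\lambda)\sigma$ chooses between two policies by a coin toss at the start. It is equivalent to a policy with factor $\lambda\pi(\tau)+(1-\lambda)\sigma(\tau)$. Hence the total variation distance between the laws of the record under two models,
\[
D^\pi(p,q)=\tfrac12\sum_\tau\pi(\tau)\,|p(\tau)-q(\tau)|,
\]
is affine under mixing of policies. For pairs, let $D^{\bpi}(\p,\q)=\sum_\vartheta D^{\pi^\vartheta}(p^\vartheta,q^\vartheta)$.

\subsection{Fair policies}
The average reward and the fairness gaps at step $h$ are
\begin{align*}
\cR(\p,\bpi)&=\frac1H\sum_{h=1}^H\sum_\vartheta w_\vartheta\,\bE^{\pi^\vartheta,p^\vartheta}[r^\vartheta(s_h,a_h)],\\
g_h^{\DP}(\p,\bpi)&=\bP^{\pi^\alpha,p^\alpha}(a_h=1)-\bP^{\pi^\beta,p^\beta}(a_h=1),\\
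g_h^{\EO}(\p,\bpi)&=\bP^{\pi^\alpha,p^\alpha}(a_h=1\mid y_h=1)-\bP^{\pi^\beta,p^\beta}(a_h=1\mid y_h=1).
\end{align*}
For $\mathrm{type}\in\{\DP,\EO\}$, let $\cC^{\mathrm{type}}=\max_h|g_h^{\mathrm{type}}|$. A pair $\bpi$ is \emph{fair under} $\p$ if $\cC^{\mathrm{type}}(\p,\bpi)=0$. The benchmark $\OPT^{\mathrm{type}}$ is the largest value of $\cR(\p^*,\bpi)$ over pairs that are fair under $\p^*$. Rejecting everyone is always fair. We drop the type when it is clear.

For DP we also use the penalized objective $\Phi=\cR-3\,\cC^{\DP}$. This penalty is exact (Appendix~\ref{app:feas}). Rewards and decisions are functions of the record, so with $D=D^{\bpi}(\p,\q)$,
\begin{equation}\label{eq:lip}
|\cR(\p,\bpi)-\cR(\q,\bpi)|\le2D,\quad
|\cC^{\DP}(\p,\bpi)-\cC^{\DP}(\q,\bpi)|\le D,\quad
|\Phi(\p,\bpi)-\Phi(\q,\bpi)|\le5D.
\end{equation}

\subsection{Episodic RL protocol}
The learner knows the number of episodes $K$. In episode $k$ it chooses a pair $\bpi_k$, applies it to one new individual from each group, and sees their two records. A learner is \emph{efficient} if its total running time, including the execution of its policies, is polynomial in $S$, $H$, $K$ and the bit length of its numerical inputs.

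\begin{remark}
The policies of \cite{deng} are memoryless: they depend only on $h$ and $x_h$. Ours may use the record, as a lender uses a credit history, which also makes the benchmark stronger. Theorem~\ref{thm:stat}(b) covers the case where both the learner and the benchmark must be memoryless.
\end{remark}

\section{Learning Algorithms}\label{sec:alg}
Estimation is done separately for each group, and we omit $\vartheta$ when discussing a single group.

\paragraph{Spells.} An acceptance reveals the whole state, so we cut records at acceptances. An \emph{origin} is either the start of the episode, written $(0,\circ)$, or a pair $(t,s)\in[H-1]\times\cS$. There are at most $SH$ origins. Every record \emph{visits} $(0,\circ)$, and it visits $(t,s)$ if $s_t=s$ and $a_t=1$.

For an origin $u$ at time $t$ and $\ell\in[H-t]$, let $F^p_{u,\ell}$ be the law of $(x_{t+1},\dots,x_{t+\ell},y_{t+\ell})$ when a visit to $u$ is followed by $\ell-1$ rejections. A \emph{spell} is the part of a record from an origin to the next acceptance, or to the end of the episode. We write it as $z=(u,x_{t+1:t+\ell},o)$, where $o=\bot$ is possible only if $\ell=H-t$. Let $f_p(z)=F^p_{u,\ell}(x_{t+1:t+\ell},o)$, summed over both labels if $o=\bot$. By the Markov property, after a partial record $\tau_t$ that ends at $u$, the next spell is $z$ with probability
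\begin{equation}\label{eq:spell}
\pi(z|\tau_t)\,f_p(z).
\end{equation}
Here $\pi(z|\tau_t)\in[0,1]$ is the product of the action probabilities along $z$. There are exponentially many spells, but each $F^p_{u,\ell}$ has mass one, so
\begin{equation}\label{eq:mass}
\sum_zf_p(z)\le M:=2SH^2.
\end{equation}

\paragraph{Confidence sets.} For DP, let $\cM$ be the set of all models. For EqOpt, let it be the set of models satisfying Assumption~\ref{ass:mu} below. With $L_k(q)=\sum_{j<k}\ln q(\tau^{(j)})$, where $\tau^{(j)}$ is the record from episode $j$, set $\cB_0=\cM$ and
\[
\cB_k=\Big\{q\in\cB_{k-1}:L_k(q)\ge\max_{q'\in\cM}L_k(q')-\kappa\Big\}.
\]
Let $\bm\cB_k=\cB_k^\alpha\times\cB_k^\beta$. The \emph{width} of a policy pair is $\wid_k(\bpi)=\max_{\q,\q'\in\bm\cB_k}D^{\bpi}(\q,\q')$. The maxima here and below exist by compactness. If $\bm\cB_k$ is empty, we reject everyone.

\paragraph{Optimization for DP (Algorithm 1).} Let $\Pi_k$ be the set of pairs that maximize $\Phi(\q,\cdot)$ for some $\q\in\bm\cB_k$. Play a pair of largest width in $\Pi_k$.

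\paragraph{Optimization for EqOpt (Algorithm 2).} Fix $\rho\in[1/2,1)$ and a set $J$ of \emph{audit episodes} with $|J\cap[k]|=\lceil k^\rho\rceil$ for all $k$. In episode $k$, consider all $(\q,\bpi)$ such that $\q\in\bm\cB_k$ and $\bpi$ is fair under $\q$. Among these, maximize $\wid_k(\bpi)$ if $k\in J$, and maximize $\cR(\q,\bpi)$ otherwise. Play the resulting $\bpi$.

\paragraph{Data gathering and estimation in polynomial time.} The likelihood $L_k$ is not concave, so the efficient algorithm works in a larger class. A \emph{spell model} assigns to each origin its own time-inhomogeneous Markov chain on $\cS$. This chain generates the states from that origin until the next acceptance. Every model is a spell model, and the notation above and \eqref{eq:lip}--\eqref{eq:mass} apply to spell models.

A \emph{probe} of $u$ of length $\ell$ follows a visit to $u$ by $\ell-1$ rejections and one acceptance. It yields a sample from $F^{p^*}_{u,\ell}$. Successive probes of $u$ cycle through the lengths $1,\dots,H-t$. After $N$ probes, we use the first $m=\lfloor N/H\rfloor$ samples of each length. If $m=0$, we use the uniform chain.

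Otherwise we fit the chain one layer at a time, indexing time from the origin. Let $\cT$ be the set of stochastic matrices with all entries at least $\nu=1/(2Sm)$. Given the fitted law $\hat F_{\ell-1}$, put
\begin{equation}\label{eq:layer}
G_T(x_{1:\ell},y')=\sum_y\hat F_{\ell-1}(x_{1:\ell-1},y)\,T(x_\ell,y'\mid x_{\ell-1},y).
\end{equation}
For $\ell=1$, the matrix $T$ has a single row and $G_T=T$. Choose $\hat T_\ell\in\cT$ to maximize the average of $\ln G_T$ over the samples of length $\ell$, up to error $1/m$. This objective is concave in $T$. Set $\hat F_\ell=G_{\hat T_\ell}$.

\paragraph{Exploration bonus method.} Before the $j$-th \emph{probing episode}, let $N_j(u)$ be the number of probes of $u$, and let $\hat p_j$ be the fitted spell model. Define
\[
\hat b_j(u)=\min\Big\{1,\sqrt{\Lambda/N_j(u)}\Big\},\qquad
B_j(p,\pi)=\bE^{\pi,p}\sum_{u\text{ visited}}\hat b_j(u),
\]
with $\hat b_j(u)=1$ if $N_j(u)=0$. Compute a policy $\sigma_j$ that maximizes $B_j(\hat p_j,\cdot)$ up to $1/K$. Call $E_j=B_j(\hat p_j,\sigma_j)+1/K$ the \emph{certificate} of $\hat p_j$. The probing episode draws $t$ uniformly from $\{0,\dots,H-1\}$ and follows $\sigma_j$ for $t$ steps. If the record visits an origin at time $t$, that origin is probed. All remaining decisions are rejections.

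\paragraph{Practical optimization for DP (Algorithm 3).} In episode $k$, let $\hat\p$ consist of each group's spell model with the smallest certificate so far. Compute $\hat\bpi$ maximizing $\Phi(\hat\p,\cdot)$ up to $1/K$. Let $\eta_k=\min\{1,SH^3k^{-1/3}\}$. For each group, the policy played is the mixture that runs that group's next probing episode with probability $\eta_k$, and follows $\hat\pi^\vartheta$ otherwise.

Appendix~\ref{app:plan} solves both planning problems in polynomial time. Irrational parameters are replaced by rational approximations, which affects only constants.

\section{Theoretical Analysis}
The reward regret and the fairness violation in episode $k$ are
\[
\Rr(k)=\OPT-\cR(\p^*,\bpi_k),\qquad \Cr(k)=\cC(\p^*,\bpi_k).
\]
The violation is that of the worst step, so it bounds the average over steps used in \cite{deng}. We fix $\delta\in(0,1/2]$. The notation $\tO$ hides absolute constants and powers of $\ln(SHK/\delta)$.

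\subsection{Choice of quantities}
\paragraph{Choice of $\kappa$.} Take $\kappa=1+3S^2\ln(2SHK+1)+\ln(4K/\delta)$, and let
\[
W=\sqrt{8M(2M+24H\kappa)\ln(1+K)}=\tO\big(SH^{3/2}\sqrt{S+H}\big).
\]
The first lemma says that the policies we play generate the labels needed to evaluate them.

\begin{lemma}\label{lm:width}
For any learner, the following holds with probability at least $1-\delta$. We have $\p^*\in\bm\cB_k$ for all $k\in[K]$, and for every $I\subseteq[K]$,
\[
\sum_{k\in I}\wid_k(\bpi_k)\le4W\sqrt{|I|}.
\]
\end{lemma}

\paragraph{Choice of $\Lambda$.} The errors of the layerwise fit add up over the layers, and are not amplified. No rank or mixing condition is needed.

\begin{lemma}\label{lm:fit}
Consider any Markov chain on $\cS$ of length $L\le H$, and let $F_\ell$ be the law of $(x_{1:\ell},y_\ell)$. Given $m$ samples from each $F_\ell$, all independent, the layerwise fit runs in time $\mathrm{poly}(S,H,m)$. For an absolute constant $c_0$, with probability at least $1-\delta$,
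\[
\KL(F_\ell\|\hat F_\ell)\le\frac{c_0\,\ell S^2\ln^2(SHm/\delta)}{m}\qquad\text{for all }\ell\in[L].
\]
\end{lemma}

\begin{lemma}\label{lm:explore}
Take $\Lambda=c_1S^2H^4\ln^2(SHK/\delta)$ for a large absolute constant $c_1$. With probability at least $1-\delta$, for all $j,n\in[K]$,
\[
\max_\pi D^\pi(p^*,\hat p_j)\le E_j\qquad\text{and}\qquad\min_{j\le n}E_j=\tO\big(\sqrt{S^3H^9/n}\big).
\]
\end{lemma}

\subsection{Main theorems}
\paragraph{Demographic parity.} The next two theorems hold for every pair of models.

\begin{theorem}\label{thm:stat}
Each of the following holds with probability at least $1-\delta$.

(a) Algorithm 1 has $\max\{\Rr(k),\Cr(k)\}\le40Wk^{-1/2}$ for all $k\in[K]$.

(b) Let $\Pi$ be a compact class of policy pairs containing the pair that always rejects, such as the memoryless pairs. Suppose the learner maximizes $\cR(\q,\bpi)$ over $\q\in\bm\cB_k$ and $\bpi\in\Pi$ fair under $\q$. Then, against the best fair pair in $\Pi$, we have $\sum_k[\Rr(k)]_+\le8W\sqrt K$ and $\sum_k\Cr(k)\le4W\sqrt K$.
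\end{theorem}

\begin{theorem}\label{thm:poly}
Algorithm 3 is efficient. With probability at least $1-\delta$, for all $k\in[K]$,
\[
\max\{\Rr(k),\Cr(k)\}=\tO\big(SH^3k^{-1/3}\big).
\]
In particular, its cumulative regret and violation are $\tO(SH^3K^{2/3})$.
\end{theorem}

\paragraph{The computational barrier.} An LPN oracle holds a uniform secret $\theta\in\mathbb F_2^n$. It returns independent samples $(v,\langle\theta,v\rangle\oplus e)$, with $v$ uniform and $e\sim\mathrm{Ber}(1/4)$. We say that LPN is \emph{hard for time $T(n)$} if no randomized algorithm with that running time distinguishes this oracle from uniform bits with advantage $1/2$ for all large $n$. Hardness for polynomial time is the standard assumption. Hardness for time $2^{O(\sqrt n)}$ is also used in cryptography \cite{yu}. The best known algorithms take time $2^{O(n/\log n)}$ \cite{bkw}.

\begin{theorem}\label{thm:lpn}
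(a) Suppose LPN is hard for polynomial time. Then for all constants $c,\gamma>0$, no efficient learner satisfies
\[
\bE\sum_{k=1}^K\Rr^{\DP}(k)\le(SH)^cK^{2/3-\gamma}
\]
for all instances and all $K$, even if it may violate fairness arbitrarily.

(b) Suppose LPN is hard for time $2^{O(\sqrt n)}$. Then the same holds, for both DP and EqOpt, even on instances where every transition probability is at least $1/(2S)$.
\end{theorem}

No kernel has all entries above $1/S$. So the positivity assumption of \cite{deng} does not remove the barrier, even with a nearly optimal constant. Access to the labels does remove it.

\begin{proposition}\label{prop:hind}
Suppose all labels $y_1,\dots,y_H$ are revealed after each episode. Then an efficient learner has cumulative DP regret and violation $\tO(SH^2\sqrt K)$ with probability at least $1-\delta$.
\end{proposition}

\paragraph{Equalized opportunity.} This constraint conditions on being qualified, so we keep that event from being too rare. The following is implied by the positivity assumption of \cite{deng}.

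\begin{assumption}\label{ass:mu}
For a known $\mu>0$, the initial distribution and every row $p(\cdot|s,a)$ give probability at least $\mu$ to $\{y=1\}$.
\end{assumption}

\begin{theorem}\label{thm:eo}
Suppose both groups satisfy Assumption~\ref{ass:mu}. With probability at least $1-\delta$, Algorithm 2 has
\[
\sum_{k=1}^K[\Rr(k)]_+\le2\lceil K^\rho\rceil+8W\sqrt K,\qquad
\Cr(k)\le\frac{16W}{\mu^2}\,k^{-\rho/2}\quad\text{for all }k\in[K].
\]
\end{theorem}

The next proposition shows that the statistical exponents are optimal. Part (a) is standard, and part (b) adapts the bound of \cite{bechavod} to cumulative violation.

\begin{proposition}\label{prop:lower}
The following hold on instances with $H=1$, $S\le4$ and $\mu\ge1/4$.

(a) For either fairness notion, every learner has expected cumulative regret at least $\sqrt K/32$ on some instance, even if it sees all labels.

(b) Suppose a learner has expected cumulative EqOpt regret at most $R\in[1,K/64]$ and expected cumulative violation at most $V$ on all these instances. Then $V\ge K/(640\sqrt R)$.
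\end{proposition}

\section{Discussion}\label{sec:disc}
\subsection{Unknown rewards}
Suppose the reward of an acceptance is random, with unknown mean. We can round it at random to $\pm1$, preserving its mean, and treat the result as a second hidden bit that is revealed together with $y$. This doubles $S$ and makes the reward a known function of the state. The upper bounds use the size of the label alphabet only in Appendix~\ref{app:plan}, where value vectors now have four coordinates. So the same rates hold.

\subsection{Limitations and future directions}
Our results are tight in the exponent of $K$. We have not optimized the powers of $S$, $H$ and $1/\mu$, and we report no experiments. We make no efficiency claim for EqOpt, whose constraint is not affine in the policy. Theorem~\ref{thm:lpn} uses a benchmark with memory, so it leaves open whether an efficient learner can attain $\sqrt K$ regret against memoryless policies. It would also be useful to know how many fully labelled trajectories, bought for instance from a credit bureau, suffice to close the computational gap.

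\appendix
\section{Solving the Planning Problems}\label{app:plan}
Only one bit is hidden, so the value vectors of Smallwood and Sondik \cite{ss} lie in the plane. They can therefore be trimmed as in the approximation scheme for knapsack \cite{ik}.

\begin{lemma}\label{lm:plan}
Let $\p$ be a rational pair of spell models, and let $\phi^\vartheta_{i,h}(s,a)\in[-1,1]$ be rational, for $i\in[n]$. Put
\[
\Psi_i(\bpi)=\sum_\vartheta\bE^{\pi^\vartheta,p^\vartheta}\sum_{h=1}^H\phi^\vartheta_{i,h}(s_h,a_h).
\]
In time polynomial in the input length and $1/\xi$, we can compute, evaluate and execute a pair that maximizes $\min_i\Psi_i$ up to $\xi$.
\end{lemma}

The objective $\Phi/4$ has this form with $n=2H$, since $\Phi=\min_{h,\pm}(\cR\pm3g_h^{\DP})$. So does $B_j$, up to an additive constant, with $n=1$.

\begin{proof}
First consider one group and one objective $\phi$. Every policy is a mixture of deterministic policies, so it suffices to optimize over these.

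A \emph{node} $(u,h,x)$ lists the last origin, the current step and the current feature. A \emph{plan} at a node is a deterministic rule for the remaining steps. Its value vector $v\in[-H,H]^2$ gives the expected remaining reward for each value of $y_h$. For $h<H$, a plan consists of an action and one subplan for each next observation. After a rejection, the observation is $x'$ and the next node is $(u,h+1,x')$. After an acceptance, the observation is $(y,x')$ and the next node is $((h,(x,y)),h+1,x')$. In both cases,
\[
v=\phi_h((x,\cdot),a)+\sum_\omega A_\omega v^{(\omega)}.
\]
Here $\omega$ ranges over at most $S$ observations, and $A_\omega(y,y')$ is the probability of observation $\omega$ and next label $y'$, given $y_h=y$. These matrices are nonnegative, and their sum is stochastic.

Let $\gamma=\xi/(SH)$. By backward induction, we build at each node a list of plans with their exact value vectors. The invariant is that every plan's vector is within $(H-h)S\gamma$ in $\ell_\infty$ of a listed vector. At $h=H$, list both actions. For $h<H$ and each action, form the sum above one term at a time, trying every listed subplan. After each term, keep one partial sum in each occupied cell of a grid of side $\gamma$.

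Restricting to listed subplans costs at most $(H-h-1)S\gamma$, because $\sum_\omega A_\omega$ is stochastic. Trimming costs at most $S\gamma$. This proves the invariant. Each list has $O((H/\gamma)^2)$ entries. All values have common denominator $Q^{H+1}$, where $Q$ is the product of the input denominators, so bit lengths stay polynomial. Choosing the best listed plan for each $x_1$ gives a $\xi$-optimal policy, which is executed by following pointers.

In general, run multiplicative weights over $i\in[n]$, with losses $\Psi_i(\bpi_t)\in[-2H,2H]$. Here $\bpi_t$ is a $\xi/2$-best response to the current weights $\lambda_t$, computed group by group as above. After $T=O(H^2\ln(2n)/\xi^2)$ rounds, the average regret of the weights is at most $\xi/2$ \cite{fs}. The uniform mixture $\bar\bpi$ of the $\bpi_t$ then satisfies
\[
\min_i\Psi_i(\bar\bpi)\ge\frac1T\sum_{t,i}\lambda_{t,i}\Psi_i(\bpi_t)-\frac\xi2\ge\max_{\bpi}\min_i\Psi_i(\bpi)-\xi.\qedhere
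\]
\end{proof}

\section{Feasibility Discussions}\label{app:feas}
A \emph{blind} policy accepts at step $h$ with a probability $b_h$ that ignores the record and the feature. Mixing with blind policies restores fairness.

\begin{lemma}\label{lm:repair}
(a) If $\Phi(\p^*,\bpi)\ge\OPT^{\DP}-\xi$, then $\bpi$ has DP regret and violation at most $\xi$.

(b) Suppose both models in $\q$ satisfy Assumption~\ref{ass:mu}. For every $\bpi$ there is a blind pair $\bm\sigma$ such that $\frac\mu2\bpi+(1-\frac\mu2)\bm\sigma$ is EqOpt-fair under $\q$.
\end{lemma}
\begin{proof}
(a) Let $\varepsilon=\cC^{\DP}(\p^*,\bpi)$. We claim that $\cR(\p^*,\bpi)\le\OPT+2\varepsilon$. This is clear if $\varepsilon=0$. Otherwise, choose a blind pair with $b_h^\alpha-b_h^\beta=-g_h^{\DP}(\p^*,\bpi)/\varepsilon\in[-1,1]$, and mix it in with weight $\varepsilon/(1+\varepsilon)$. The mixture is exactly fair and loses at most $2\varepsilon$ in reward, which proves the claim. Hence
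\[
\OPT-\xi\le\cR(\p^*,\bpi)-3\varepsilon\le\OPT-\varepsilon,
\]
and both bounds follow.

(b) Fix a group and let $\lambda=\mu/2$. We make the true positive rate of the mixture equal to $1/2$ at every step. Let $e_h=\bP^{\pi,q}(a_h=1,y_h=1)-\frac12\bP^{\pi,q}(y_h=1)$, so that $|e_h|\le1/2$. The probability $Q_h=\bP^{\sigma,q}(y_h=1)$ is at least $\mu$ and depends only on $b_1,\dots,b_{h-1}$. So we may solve
\[
\lambda e_h+(1-\lambda)Q_h(b_h-\tfrac12)=0
\]
for $b_1,b_2,\dots$ in turn. Since $\lambda\le(1-\lambda)\mu$, each solution lies in $[0,1]$.
\end{proof}

\section{Omitted proofs}
We use the following fact. If $X_j\in[0,1]$ is an adapted sequence, then with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
\sum_{j\le n}\bE[X_j\mid\text{past}]\le2\sum_{j\le n}X_j+2\ln(1/\delta)\qquad\text{for all }n.
\end{equation}
Indeed, $e^{-x}\le1-x/2$ on $[0,1]$, so $\exp\sum_j(\frac12\bE[X_j\mid\text{past}]-X_j)$ is a supermartingale, and Ville's inequality applies.

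\subsection{Proof of Lemma~\ref{lm:width}}
Let $\Hel^\pi(p,q)=\sum_\tau\big(\sqrt{\bP^{\pi,p}(\tau)}-\sqrt{\bP^{\pi,q}(\tau)}\big)^2$. For a spell $z$ with origin $u$ at time $t$, define
\[
c^{\pi,p}(z)=\sum_{\tau_t\text{ ending at }u}\bP^{\pi,p}(\tau_t)\,\pi(z|\tau_t)\in[0,1].
\]

\begin{lemma}[Simulation by spells]\label{lm:sim}
For all spell models $p,q$ and every policy $\pi$,
\begin{gather}
D^\pi(p,q)\le\sum_zc^{\pi,p}(z)\,[f_p(z)-f_q(z)]_+,\label{eq:tv}\\
\sum_zc^{\pi,p}(z)\Big(\sqrt{f_p(z)}-\sqrt{f_q(z)}\Big)^2\le4H\,\Hel^\pi(p,q).\label{eq:hel}
\end{gather}
\end{lemma}
\begin{proof}
Write $P$ and $Q$ for the two laws of the record, with conditional laws given by \eqref{eq:spell}. Couple them spell by spell, using a maximal coupling as long as the records agree. The first disagreement occurs in the spell after $\tau_t$ with probability at most $P(\tau_t)\sum_z\pi(z|\tau_t)[f_p(z)-f_q(z)]_+$. Summing gives \eqref{eq:tv}.

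For \eqref{eq:hel}, fix $t$. The triangle inequality gives
\[
\sqrt{P(\tau_t)}\,\Big|\sqrt{P(z|\tau_t)}-\sqrt{Q(z|\tau_t)}\Big|
\le\Big|\sqrt{P(\tau_t,z)}-\sqrt{Q(\tau_t,z)}\Big|+\sqrt{Q(z|\tau_t)}\,\Big|\sqrt{P(\tau_t)}-\sqrt{Q(\tau_t)}\Big|.
\]
Square this, and sum over all $\tau_t$ that end at an origin and all spells $z$ from that origin. The events $(\tau_t,z)$ are disjoint, and so are the events $\tau_t$. By data processing for the Hellinger distance, the sum is at most $4\Hel^\pi(p,q)$. Now sum over $t=0,\dots,H-1$.
\end{proof}

The next lemma is the usual likelihood argument, as in \cite{omle}.

\begin{lemma}\label{lm:mle}
For one group, with probability at least $1-\delta/2$, the following holds for all $k\in[K]$. We have $p^*\in\cB_k$, and $\sum_{j<k}\Hel^{\pi_j}(p^*,q)\le6\kappa$ for all $q\in\cB_k$.
\end{lemma}
\begin{proof}
Round each parameter of $q$ up to a multiple of $1/(2SHK)$. This gives one of at most $N=(2SHK+1)^{3S^2}$ unnormalized models. Let $P_j^*$, $P_j$ and $\bar P_j$ be the measures on records under $\pi_j$ for $p^*$, $q$ and the rounded model. Then $\bar P_j\ge P_j$, and $\bar P_j$ has mass at most $(1+\frac1{2HK})^H\le1+1/K$.

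Put $A_j=\sum_\tau\sqrt{\bar P_j(\tau)P_j^*(\tau)}$ and $Z_k=\prod_{j<k}\bar P_j(\tau^{(j)})/P_j^*(\tau^{(j)})$. Then $\bE Z_k\le e$. Since $Ae^{1-A}\le1$, we also have $\bE\big[\sqrt{Z_k}\exp\sum_{j<k}(1-A_j)\big]\le1$. Note that $\kappa=1+\ln(4NK/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, all $k$ and all rounded models satisfy
\[
\ln Z_k\le\kappa,\qquad\tfrac12\ln Z_k+\sum_{j<k}(1-A_j)\le\kappa-1.
\]
We have $\ln Z_k\ge L_k(q)-L_k(p^*)$, so the first inequality gives $p^*\in\cB_k$. For $q\in\cB_k$ we have $\ln Z_k\ge-\kappa$, so the second gives $\sum_{j<k}(1-A_j)\le\frac32\kappa-1$. Finally,
\[
\Hel^{\pi_j}(p^*,q)\le2\Big\|\sqrt{P_j^*}-\sqrt{\bar P_j}\Big\|_2^2+2\Big\|\sqrt{\bar P_j}-\sqrt{P_j}\Big\|_2^2\le4(1-A_j)+\frac4K.
\]
Summing over $j<k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:width}]
Assume the event of Lemma~\ref{lm:mle} for both groups, and fix one group. Write $f=f_{p^*}$, $c_k=c^{\pi_k,p^*}$ and $C_k=1+\sum_{j<k}c_j$. For $q\in\cB_k$, put $\Delta=\sqrt f-\sqrt{f_q}$. By \eqref{eq:mass}, \eqref{eq:hel} and Lemma~\ref{lm:mle},
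\[
\sum_zC_k(z)\Delta(z)^2\le2M+24H\kappa.
\]
Let $d_k=\max_{q\in\cB_k}D^{\pi_k}(p^*,q)$. Since $[f-f_q]_+\le2\sqrt f\,|\Delta|$, inequality \eqref{eq:tv} and Cauchy--Schwarz give
\[
d_k^2\le4(2M+24H\kappa)\sum_zf(z)\frac{c_k(z)^2}{C_k(z)}.
\]
As $c_k\le1\le C_k$, we have $c_k^2/C_k\le2\ln(C_{k+1}/C_k)$, which sums over $k$ to at most $2\ln(1+K)$. With \eqref{eq:mass}, this gives $\sum_kd_k^2\le W^2$, and so $\sum_{k\in I}d_k\le W\sqrt{|I|}$. The lemma follows from $\wid_k(\bpi_k)\le2d_k^\alpha+2d_k^\beta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:fit}}
\begin{proof}
Up to a positive factor that does not depend on $T$, each value of $G_T$ is a convex combination of entries of $T$. Therefore, for $T,T'\in\cT$,
\begin{equation}\label{eq:loglip}
|\ln G_T-\ln G_{T'}|\le\min\{b,\ \|T-T'\|_\infty/\nu\},\qquad b:=\ln(1/\nu).
\end{equation}
The coefficients of the combination are computed by the recursion \eqref{eq:layer}. So each layer maximizes an explicit concave Lipschitz function over a product of simplices. Projected gradient ascent reaches accuracy $1/(2m)$ in polynomial time. By \eqref{eq:loglip}, rounding inside $\cT$ to $O(\ln(Sm))$ bits per entry loses at most another $1/(2m)$.

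Fix $\ell$ and condition on the samples of smaller lengths. Let $T^\circ$ minimize $\KL(F_\ell\|G_T)$ over $\cT$.

\emph{Approximation.} Let $T^*$ be the true transition matrix of layer $\ell$. By the Markov property, $F_\ell$ and $G_{T^*}$ are the images of $F_{\ell-1}$ and $\hat F_{\ell-1}$ under the same channel. The matrix with entries $(1-S\nu)T^*+\nu$ lies in $\cT$. Data processing therefore gives
\begin{equation}\label{eq:approx}
\KL(F_\ell\|G_{T^\circ})\le\KL(F_\ell\|G_{T^*})-\ln(1-S\nu)\le\KL(F_{\ell-1}\|\hat F_{\ell-1})+\frac1m,
\end{equation}
where the last divergence is zero for $\ell=1$.

\emph{Estimation.} Let $Z_T=\ln(G_{T^\circ}/G_T)$. Write $\bE$ for its mean under $F_\ell$ and $\bar Z_T$ for its sample mean. The family $\{G_T:T\in\cT\}$ is convex, so first-order optimality of $T^\circ$ gives $\bE e^{-Z_T}\le1$. For $|z|\le b$ we have $e^{-z}-1+z\ge z^2/(2+b)$. Hence $\bE Z_T^2\le(2+b)\bE Z_T$. By Bernstein's inequality, for fixed $T$ and with probability at least $1-e^{-\iota}$,
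\[
\bE Z_T-\bar Z_T\le\sqrt{\frac{2(2+b)\iota\,\bE Z_T}{m}}+\frac{4b\iota}{3m},
\qquad\text{so}\qquad
\bE Z_T\le2\bar Z_T+\frac{5(2+b)\iota}{m}.
\]
Take $\iota=S^2\ln(1+m/\nu)+\ln(H/\delta)$. Apply a union bound over the layers and over a $\nu/m$-net of $\cT$, which has at most $(1+m/\nu)^{S^2}$ points. Moving to the net changes $Z_T$ by at most $1/m$, by \eqref{eq:loglip}. Also $\bar Z_{\hat T_\ell}\le1/m$, by the choice of $\hat T_\ell$. Thus
\[
\KL(F_\ell\|\hat F_\ell)-\KL(F_\ell\|G_{T^\circ})=\bE Z_{\hat T_\ell}\le\frac{5+5(2+b)\iota}{m}.
\]
Add \eqref{eq:approx} and use induction on $\ell$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:explore}}
\begin{proof}
The length of a probe is fixed before its spell starts. By the Markov property, we may therefore regard the probes of each origin and length as read from an independent i.i.d.\ sequence drawn in advance. Apply Lemma~\ref{lm:fit} to every origin and every $m\le K$, with failure probability $\delta/(2SHK)$ each.

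If $N_j(u)\ge H$, then $m\ge N_j(u)/(2H)$. If $N_j(u)<H$, then $\hat b_j(u)=1$. So, for $c_1$ large, Pinsker's inequality summed over the lengths gives
\[
\min\Big\{1,\sum_{z\text{ from }u}|f_{p^*}(z)-f_{\hat p_j}(z)|\Big\}\le\hat b_j(u)\qquad\text{for all }j,u.
\]
In \eqref{eq:tv}, a partial record ending at $u$ contributes its probability times $\sum_z\pi(z|\tau_t)[f_p(z)-f_q(z)]_+$. This sum is at most the left side above. Using \eqref{eq:tv} in both directions, we get
\begin{equation}\label{eq:both}
D^\pi(p^*,\hat p_j)\le\min\{B_j(p^*,\pi),B_j(\hat p_j,\pi)\}\qquad\text{for all }\pi.
\end{equation}
This proves the first claim. The total bonus of a record lies in $[0,H]$, so also
\begin{equation}\label{eq:transfer}
B_j(\hat p_j,\pi)\le B_j(p^*,\pi)+HD^\pi(p^*,\hat p_j)\le(H+1)B_j(p^*,\pi).
\end{equation}

Let $X_j=\hat b_j(u)$ if probing episode $j$ probes $u$, and let $X_j=0$ if it probes nothing. Then $\bE[X_j\mid\text{past}]=B_j(p^*,\sigma_j)/H$. Each probe increases the count of its origin, so
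\[
\sum_{j\le n}X_j\le\sum_u\Big(1+2\sqrt{\Lambda N_{n+1}(u)}\Big)\le SH+2\sqrt{\Lambda SHn}.
\]
Combining this with \eqref{eq:transfer} and with \eqref{eq:conc} at level $\delta/2$,
\[
\min_{j\le n}E_j\le\frac{2H(H+1)}{n}\Big(SH+2\sqrt{\Lambda SHn}+\ln\frac2\delta\Big)+\frac1K=\tO\Big(\sqrt{S^3H^9/n}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}
\begin{proof}
Assume the event of Lemma~\ref{lm:width}.

(a) The sets $\bm\cB_k$ and $\Pi_k$ decrease with $k$. Hence $\omega_k=\wid_k(\bpi_k)=\max_{\Pi_k}\wid_k$ is nonincreasing, and $k\omega_k\le\sum_{j\le k}\omega_j\le4W\sqrt k$. Let $\bpi^*$ maximize $\Phi(\p^*,\cdot)$. Then $\bpi^*\in\Pi_k$ and $\Phi(\p^*,\bpi^*)\ge\OPT$. Choose $\q\in\bm\cB_k$ such that $\bpi_k$ maximizes $\Phi(\q,\cdot)$. By \eqref{eq:lip},
\[
\Phi(\p^*,\bpi_k)\ge\Phi(\q,\bpi_k)-5\omega_k\ge\Phi(\q,\bpi^*)-5\omega_k\ge\OPT-10\omega_k.
\]
Now apply Lemma~\ref{lm:repair}(a).

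(b) Let $(\q_k,\bpi_k)$ be the maximizer. The true models together with the best fair pair in $\Pi$ are feasible, so $\cR(\q_k,\bpi_k)$ is at least the benchmark. By \eqref{eq:lip}, $\Rr(k)\le2\wid_k(\bpi_k)$ and $\Cr(k)\le\wid_k(\bpi_k)$. Sum over $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}
\begin{proof}
Efficiency follows from Lemmas~\ref{lm:fit} and~\ref{lm:plan}. For each group, apply Lemma~\ref{lm:explore}, and apply \eqref{eq:conc} to the exploration coins, each at level $\delta/4$. As $\eta_k$ is nonincreasing, each group has run at least $(k-1)\eta_k/2-\ln(4/\delta)$ probing episodes before episode $k$.

If $\eta_k=1$ or $k\eta_k\le8\ln(4/\delta)$, the claimed bound is trivial, since regret and violation never exceed $2$. Otherwise each group has run $\Omega(k\eta_k)$ probing episodes, and
\[
E:=\max_{\bpi}D^{\bpi}(\p^*,\hat\p)=\tO\Big(\sqrt{S^3H^9/(k\eta_k)}\Big)=\tO(SH^3k^{-1/3}).
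\]
By \eqref{eq:lip}, $\Phi(\p^*,\hat\bpi)\ge\OPT-10E-1/K$. The function $\Phi(\p^*,\cdot)$ is concave under mixing and takes values in $[-4,1]$. So mixing in the probing policies lowers it by at most $5\eta_k$. Lemma~\ref{lm:repair}(a) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lpn}}
The hidden bit accumulates a weakly biased parity of the features. Accepting early is costly, and a learner with small regret does it so rarely that the labels it gets can be replaced by coin tosses. The labels at the last step are LPN samples.

\begin{proof}
Suppose an efficient learner has expected cumulative regret at most $R=(SH)^cK^{2/3-\gamma}$.

\emph{The instance.} For (a), set $L=n$, $d=1$ and $\zeta=0$. For (b), set $L=d=\lceil\sqrt n\rceil$ and $\zeta=1/2$, and pad the secret with zeros and the samples with uniform bits to length $Ld$. Split $\theta$ into blocks $\theta_1,\dots,\theta_L\in\mathbb F_2^d$. Let $H=L+1$ and $\cX=[H]\times\mathbb F_2^d$. We call the first coordinate of a feature its clock. Let $K$ be the least power of $8$ above $(SH)^C$, for a constant $C$ chosen below. Put
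\[
\varepsilon=K^{-1/3},\qquad\varepsilon'=(1-\zeta)^L\varepsilon\ge\varepsilon/S.
\]

Both groups have share $1/2$ and the following model. The initial state has clock $1$, a uniform block, and an independent label $e$ with $\bE(-1)^e=\varepsilon$. A \emph{refresh} draws the next state uniformly from $\cS$. A refresh occurs after every acceptance and after every state with clock $H$. After a rejection in state $((i,v),y)$ with $i\le L$, an independent coin causes a refresh with probability $\zeta$. Otherwise the next state is
\[
\big((i+1,v'),\ y\oplus\langle\theta_i,v\rangle\big),\qquad v'\text{ uniform}.
\]
An acceptance earns $2y-1$ at clock $H$. At any other clock it earns $-1$, and we call it \emph{costly}. In case (b), all transition probabilities are at least $1/(2S)$, and Assumption~\ref{ass:mu} holds with $\mu=1/4$. We assume $\theta\ne0$, which fails with probability $2^{-n}$.

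Call an individual \emph{intact} until the first refresh. The law of the features does not depend on the labels or on $\theta$. After a refresh, every revealed label is a fair coin given all earlier observations and refresh coins. This is because adding a function of the features preserves uniformity, and every revealed label is refreshed at once.

\emph{What small regret implies.} For an individual, let $Y_0=(2y_H-1)a_H$ if the individual is intact at step $H$, and $Y_0=0$ otherwise. The expected total reward is $\bE Y_0$ minus the expected number of costly acceptances. If the individual is intact at step $H$, then $y_H=\langle\theta,v\rangle\oplus e$, where $v$ lists the first $L$ blocks, and nothing observed before $a_H$ depends on $e$. Hence every policy has
\[
\bE Y_0\le\varepsilon(1-\zeta)^L\,\bP(\langle\theta,v\rangle=1)=\varepsilon'/2.
\]
Equality holds, with no costly acceptance, for the policy that accepts only at step $H$, when the clock is $H$ and $\langle\theta,v\rangle=1$. Using this policy for both groups is fair. So $\OPT=\varepsilon'/(2H)$.

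Over the $2K$ individuals, let $N$ count the costly acceptances and let $Y$ be the sum of the $Y_0$. Let $A\le K\varepsilon'$ be the sum of the conditional means of the $Y_0$ given the policies played. Then
\[
2H\,\bE\sum_k\Rr(k)=\bE[K\varepsilon'-A]+\bE N.
\]
Both terms on the right are nonnegative, so each is at most $2HR$. Moreover, $Y-A$ is a sum of martingale differences with total variance at most $2K$. Markov's and Chebyshev's inequalities give
\begin{equation}\label{eq:real}
\bP(Y<K\varepsilon'/2)\le\frac{8HR}{K\varepsilon'}+\frac{32}{K\varepsilon'^2}.
\end{equation}

\emph{The distinguisher.} We simulate the learner, stopping it at its time bound. For each individual, draw one oracle sample $(v,b)$ and flip $b$ with probability $1/2-\varepsilon$. Toss the refresh coins ourselves. While the individual is intact, use the blocks of $v$ in the features of steps $1,\dots,L$. Generate all other features from their known law. If an intact individual is accepted at step $H$, return $b$ as the label. Answer every other acceptance with a fair coin. Output ``LPN'' if $Y\ge K\varepsilon'/2$.

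If the oracle is uniform, all labels are fair coins. Then $Y$ has mean zero and variance at most $2K$, so we output ``LPN'' with probability at most $8/(K\varepsilon'^2)$.

Now suppose the oracle has secret $\theta$. After the flip, $b=\langle\theta,v\rangle\oplus e$ with $\bE(-1)^e=\frac12\cdot2\varepsilon=\varepsilon$. Compare the real and simulated transcripts, including the refresh coins. Their conditional laws differ only when an intact individual is accepted before step $H$. Such an acceptance is costly. Its real label is $\mathrm{Ber}(\frac{1\pm\varepsilon}2)$, which has divergence at most $\varepsilon^2$ from a fair coin. By the chain rule,
\[
\KL(\text{real}\,\|\,\text{simulated})\le\varepsilon^2\,\bE N\le2HR\varepsilon^2.
\]
By Pinsker's inequality and \eqref{eq:real}, we fail to output ``LPN'' with probability at most
\[
\sqrt{HR\varepsilon^2}+\frac{8HR}{K\varepsilon'}+\frac{32}{K\varepsilon'^2}
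\le\sqrt{(SH)^{c+1}K^{-\gamma}}+8(SH)^{c+1}K^{-\gamma}+32S^2K^{-1/3}.
\]
With $C=7+(c+2)/\gamma$, both error probabilities tend to zero as $n\to\infty$. The running time is $\mathrm{poly}(S,H,K)$. This is $\mathrm{poly}(n)$ in case (a) and $2^{O(\sqrt n)}$ in case (b), contradicting the respective assumption.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hind}}
\begin{proof}
Treat the initial distribution as one more row of the kernel, so that an episode draws from a row $H$ times. Let $\hat p_k$ be the empirical model, with unsampled rows uniform. Give a row with $N$ samples the bonus $\min\{1,\sqrt{c_2S\ln(SHK/\delta)/N}\}$, for a large constant $c_2$. By $\ell_1$ concentration of empirical distributions, with probability at least $1-\delta/2$, every bonus bounds the total variation error of its row.

Let $B_k(\p,\bpi)$ be the expected sum of the bonuses of the rows used, summed over both groups. Coupling the state sequences step by step gives \eqref{eq:both} and \eqref{eq:transfer} for this $B_k$. Use Lemma~\ref{lm:plan}, after rescaling, to choose $\bpi_k$ maximizing $\Phi(\hat\p_k,\cdot)+5B_k(\hat\p_k,\cdot)$ up to $1/K$. By \eqref{eq:lip},
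\[
\OPT\le\Phi(\hat\p_k,\bpi_k)+5B_k(\hat\p_k,\bpi_k)+\tfrac1K\le\Phi(\p^*,\bpi_k)+10(H+1)B_k(\p^*,\bpi_k)+\tfrac1K.
\]
A row collects bonus at most $2H$ in the episodes that start with $N<H$. In each later episode its count at most doubles. So the realized bonuses sum to $\tO(SH+S\sqrt{HK})$. Applying \eqref{eq:conc} to the per-episode totals divided by $2H$ gives the same bound for $\sum_kB_k(\p^*,\bpi_k)$. Now use Lemma~\ref{lm:repair}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eo}}
\begin{proof}
Assume the event of Lemma~\ref{lm:width}, and let $(\q_k,\bpi_k)$ be the choice in episode $k$. An audit episode has regret at most $2$. In any other episode, $\cR(\q_k,\bpi_k)\ge\OPT$, so $\Rr(k)\le2\wid_k(\bpi_k)$. This gives the regret bound.

Let $G_k=\max_{\bpi}\wid_k(\bpi)$, with the maximum over all pairs. It is nonincreasing in $k$. By Lemma~\ref{lm:repair}(b), a widest pair appears with weight $\mu/2$ in a mixture that is fair under a member of $\bm\cB_k$. Since $D^{\bpi}$ is nonnegative and affine in $\bpi$, every audit episode $j$ has $\wid_j(\bpi_j)\ge\mu G_j/2$. Lemma~\ref{lm:width} with $I=J\cap[k]$ then gives
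\[
G_k\le\frac{8W}{\mu}\,k^{-\rho/2}.
\]

Fix $h$. For a group, let $A=\bP(a_h=1,y_h=1)$ and $Q=\bP(y_h=1)$ under $\pi_k$ and $p^*$. Let $A'$ and $Q'$ be the same quantities under $\pi_k$ and $q_k$. Then $A$ is the probability of the observable event $\{o_h=1\}$. Likewise, $Q$ is the probability of this event under the policy modified to accept at step $h$. So the sums over groups of $|A-A'|$ and of $|Q-Q'|$ are each at most $G_k$. Since $Q\ge\mu$ and $A'\le Q'$,
\[
\Big|\frac AQ-\frac{A'}{Q'}\Big|\le\frac{|A-A'|+|Q-Q'|}{\mu}.
\]
As $\bpi_k$ is fair under $\q_k$, we conclude that $\Cr(k)\le2G_k/\mu$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
Let the shares be $1/2$, and let an acceptance earn $2y-1$.

(a) Take one feature and identical groups with $\bP(y=1)=(1\pm\varepsilon)/2$, where $\varepsilon=1/(8\sqrt K)$. The regret of an episode is $\varepsilon$ times the probability of the wrong action. The divergence between the two laws of all $2K$ labels is at most $10K\varepsilon^2$, so their total variation distance is below $1/2$. The two expected cumulative regrets therefore sum to at least $\varepsilon K/2=\sqrt K/16$.

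(b) In instance $0$, both groups have $x$ uniform on $\{1,2\}$, with $\bP(y=1|x=1)=3/4$ and $\bP(y=1|x=2)=1/4$. Instance $1$ raises the last probability for group $\alpha$ by $\varepsilon=1/(20\sqrt R)$.

Let $u_{k,x}$ be the probability of accepting feature $x$ in group $\alpha$ in episode $k$, and put $\Delta_k=1-u_{k,1}+u_{k,2}\ge0$. In instance $0$ the unconstrained optimum is fair, and $\Rr(k)\ge\Delta_k/8$. So $\bE_0\sum_k\Delta_k\le8R$, and in expectation at most $4R$ labels are seen from group $\alpha$ with $x=2$. Each contributes divergence at most $16\varepsilon^2/3$. By Pinsker's inequality, the two laws of the transcript are within total variation distance $1/6$.

Let $V_i$ be the cumulative violation of the played policies, evaluated in instance $i$. The true positive rates of group $\alpha$ in the two instances differ by $\frac{3\varepsilon}{4(1+\varepsilon)}|1-\Delta_k|$, and those of group $\beta$ agree. Hence
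\[
V_0+V_1\ge\frac\varepsilon2\sum_k(1-\Delta_k).
\]
Under instance $0$, the events $\{\sum_k\Delta_k>K/2\}$, $\{V_0>4V\}$ and $\{V_1>4V\}$ have probabilities at most $\frac14$, $\frac14$ and $\frac14+\frac16$. So with positive probability none of them occurs. This forces $8V\ge\varepsilon K/4$, which is the claim.
\end{proof}

\end{document}
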